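# Why Random Pruning Needs Triple Depth Below Density 1/log² n

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly masked ReLU network can represent any dense target network if it is wide enough. We determine how deep it must be to do so with only a constant factor more weights than the target. For targets of width $n$ and fixed depth $L$, the answer jumps at mask density $p=(\log n)^{-2+o(1)}$. For vanishing densities above this threshold, the least sufficient depth is exactly $2L+1$. Below the threshold, down to $p=n^{-1/2}$, it is exactly $3L$. Our main result is that a random network of depth less than $3L$ needs width $np^{-3/5}$, up to logarithmic factors, although counting parameters asks only for $np^{-1/2}$. This holds for one fixed target and allows arbitrary real weights. The obstruction comes from the randomness of the mask: rewiring a vanishing fraction of its edges removes it.

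## 1 Introduction

Drawing a mask at random is the cheapest way to obtain a sparse network, and it works well in practice (Liu et al., 2022). Wide random networks can even outperform dense ones with the same number of weights (Golubeva et al., 2021).

Gadhikar, Mukherjee and Burkholz (2023) gave an explanation in terms of expressiveness. An Erdős–Rényi (ER) source network of density $p$, depth $L+1$ and width $O(n\log n/p)$ can represent a dense target of depth $L$ and width $n$. They also showed that a factor of order $1/p$ is needed when the source has one hidden layer, and they suggested that rewiring may be necessary at extreme sparsity but not at moderate sparsity.

Their source has about $(\log n)^2/p$ times as many weights as the dense target. To keep the number of weights comparable, the width has to be $O(n/\sqrt p)$. This leads to our question: at which depth can a random mask reach that width?

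The construction of Gadhikar et al. keeps many copies of every target neuron, because a single neuron reaches only a fraction $p$ of the next layer. At width $n/\sqrt p$, our constructions use about $p^{-1/2}$ copies. Making them in a separate layer costs three source layers per target layer. That layer can be saved when the copies have enough common neighbors, which happens for up to about $\log n/\log(1/p)$ copies. The two numbers meet near $p=1/\log^2 n$.

We prove that below this density no other use of the weights saves a single layer. The difficulty is that the source is almost three times as deep as the target, has far more parameters, and need not imitate the target neuron by neuron.

**Contributions**

1. We prove that ER networks of depth less than $3L$ need width $\Omega\big(n\,(p^3\log^2(1/p)\log n)^{-1/5}\big)$. For polynomially small $p$, this exceeds the parameter count by a polynomial factor.
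2. We show that depth $2L+1$ attains the optimal width $O(n/\sqrt p)$ when $p\ge(\log\log n/\log n)^2$.
3. Together with simpler bounds at depths $2L$ and $3L$, this determines the optimal depth on both sides of the threshold, and the threshold up to powers of $\log\log n$.
4. We show that rewiring a fraction $O(\log n/(pn))$ of the edges restores the optimal width at depth $2L+1$.

### 1.1 Related Work

The closest work is that of Gadhikar et al. (2023), whose model and idea of copying neurons we use. Their lower bound rests on missing input–output paths in a source with one hidden layer. The theory of strong lottery tickets (Malach et al., 2020; Pensia et al., 2020; Burkholz, 2022) treats the converse setting, in which the weights are random and the mask is chosen. Giannou et al. (2023) represent dense targets by tuning the normalization layers of sparse frozen networks of depth $2L$ and width $n^2$. Like them, we linearize neurons with large biases and read a matrix product as a sum of tensor products.

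Depth hierarchies for ReLU networks (Safran, 2026a,b) bound the width of dense networks that are shallower than an efficient representation. Grillo and Hofmann (2025) study maxout networks with restricted indegree. Neither shallowness nor degrees explain our lower bound, since it disappears after a slight rewiring. We know of no earlier bound beyond parameter counting and connectivity for ER sources that are more than twice as deep as the target.

Our proof borrows several tools. Restricting the input until a layer becomes affine is a known strategy, used for instance by Safran (2026a). Counting by transcendence degree is classical (Bürgisser et al., 1997). Lemma A.4 adapts the minrank bound for random graphs of Golovnev et al. (2017) and Alon et al. (2018). Lemma A.2 builds on the zero-pattern bounds of Heintz (1983) and Rónyai et al. (2001).

## 2 The Depth of Efficient Random Networks

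We first give constructions, then the lower bound, and finally their consequences.

**Background, Notation, and Proof Setup.** Let $\phi(x)=\max\{x,0\}$. A network of depth $L$ consists of $L$ affine maps with $\phi$ applied between them. A *target* $f_T$ has domain $[0,1]^n$, depth $L$, and $n$ neurons in every layer. We fix $L\ge2$ and let $n\to\infty$. *With high probability* (whp) means with probability $1-o(1)$. Constants in $O(\cdot)$ depend only on $L$, and logarithms are natural.

**ER Networks.** A *source* $f_S\in\mathrm{ER}(p)$ has $n$ inputs, $n$ outputs, fixed depth $D\ge2$, and $N$ neurons in every hidden layer. Its mask keeps each weight independently with probability $p$. The kept weights and all biases may take arbitrary real values. The mask is *universal* if for every target some choice of these values gives $f_S=f_T$ on $[0,1]^n$. Throughout,

$$
n^{-1/2}\le p\le\tfrac12,\qquad \lambda=\log(1/p),\qquad \kappa=pN^2/n^2 .
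$$

Thus $\kappa$ compares the expected size of a source layer with the size of a target layer.

A universal mask has $N\ge n$ and at least $n^2$ edges. Indeed, it represents $x\mapsto Wx$ for a matrix with algebraically independent entries, and these entries are integer polynomials in the source weights. Hence $\kappa$ cannot tend to zero. We call a depth *efficient* if the mask is whp universal for some width with $\kappa$ bounded.

### 2.1 Constructions

**Theorem 2.1 (ER networks of depth between $2L+1$ and $3L$).** The mask is whp universal in each of the following cases.

(a) $D=2L+1$ and $N\ge16\,n\max\{p^{-1/2},\ \lambda/(p\log n)\}$.

(b) $D=2L+\lceil L/k\rceil$ and $N\ge8\,n\,p^{-k/(k+1)}$, for an integer $1\le k\le L$.

*Proof Outline:* We factor each target matrix as $W=BV$ over two source layers. With $g$ copies of every input, a column of $V$ has about $pgN$ free entries, so the factorization is solvable once $pgN\ge4n$. In (a), all copies of an output use the same weights on their common neighbors. They therefore add no equations. In (b), every copy has its own equations, and an extra layer replenishes the copies after $k$ steps. See Appendix A.1.

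The case $k=1$ shows that depth $3L$ is efficient at all densities considered.

### 2.2 Lower Bound on Overparameterization

**Theorem 2.2 (Lower bound below triple depth).** There are a constant $c=c(L)>0$ and, for every large $n$, a target $f_T$ such that whp no choice of source parameters represents $f_T$ in either of the following cases.

(a) $D\le3L-1$ and
$$
\frac n{\sqrt p}\ \le\ N\ \le\ \frac{c\,n}{(p^3\lambda^2\log n)^{1/5}} .
$$

(b) $D\le2L$ and $n\le N\le cn/p$.

A narrower source is a submask of a wider one, so the conclusion passes to all smaller widths. In terms of weights, (a) says that $\kappa=\Omega\big((p\lambda^4\log^2n)^{-1/5}\big)$ is necessary.

The core of the proof is that three random layers cannot deliver a generic linear map to many recipients. To state this, put

$$
\epsilon=\frac{4^{-L}}{20L},\qquad \eta=\frac{\epsilon^3}{3000},\qquad \mu=\frac\lambda\epsilon,\qquad M=\Big\lceil\frac{480}{\eta}\,\kappa^2\,n\log n\Big\rceil .
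$$

**Proposition 2.3 (Three random layers cannot broadcast).** There is $\gamma=\gamma(L)>0$ with the following property. Let $N$ be as in Theorem 2.2(a), with $c$ sufficiently small. Let $\Omega,\Omega'$ be random $N\times N$ masks of density $p$. Whp there is no identity of real matrices

$$
PW=C(BA+E)+E' \tag{1}
$$

in which

1. $W\in\mathbb R^{d\times m}$ has algebraically independent entries, and $\epsilon n\le d,m\le n$;
2. $P\in\mathbb R^{M\times d}$ has no zero row and at most $2\mu M/n$ nonzero entries per column;
3. $B$ is supported on $\Omega$, and $C$ is an $M\times N$ submatrix of a matrix supported on $\Omega'$;
4. $P,C,A,E,E'$ have at most $\gamma n^2/\lambda^2$ nonzero entries in total.

*Proof Outline:* Only $B$ has enough parameters to carry $W$. We split the columns of $C$ into a part of low rank and a part that is a union of few independent families. The identity almost determines the entries of $B$ attached to the second part, so these carry little information. A matrix of low rank inside a random mask is concentrated on few rows and columns. Most recipients therefore see only a small common set of rows of $B$ through the first part. Too few parameters remain. See Appendices A.2 and A.3.

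*Proof Outline for Theorem 2.2:* The target has points at which most of its nonlinear neurons vanish simultaneously. We move such a point slightly, until each of these neurons affects the activation of few source neurons. One-sided derivatives then give an identity of the form (1). Sacrificing one target layer lets us make three more source layers affine. Proposition 2.3 ensures that few neurons of the last of these layers sit at their kink, so the step can be repeated. After $L$ steps, $3L$ source layers have been used. See Appendix A.4.

### 2.3 The Threshold and the Role of Rewiring

**Corollary 2.4 (Depth threshold).** Let $p\to0$. The least efficient depth is

$$
\begin{cases}
2L+1 & \text{if } p\ge(\log\log n)^2/(\log n)^2,\\[2pt]
3L & \text{if } p=o\big((\log n)^{-2}(\log\log n)^{-4}\big).
\end{cases}
$$

*Proof.* In the first case $\lambda/(p\log n)\le2p^{-1/2}$, so Theorem 2.1(a) applies at width $32n/\sqrt p$. Theorem 2.2(b) excludes smaller depths because $p^{-1/2}=o(1/p)$. In the second case $p\lambda^4\log^2n\to0$, so Theorem 2.2(a) excludes bounded $\kappa$ below depth $3L$. Theorem 2.1(b) with $k=1$ gives depth $3L$. ∎

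**Theorem 2.5 (Rewiring).** Let $D=2L+1$ and $N=\lceil8n/\sqrt p\rceil$. Whp the mask can be made universal by moving a fraction $O(\log n/(pn))$ of its edges.

The proof is in Appendix A.1.

**Theoretical Insights.** These results make the distinction between moderate and extreme sparsity precise at depth $2L+1$. Above the threshold, a static random mask is within a constant factor of the smallest universal mask, so rewiring can gain at most a constant. At $p=n^{-\alpha}$ with $0<\alpha\le1/2$, a static mask needs at least $n^{2+\alpha/5-o(1)}$ weights. Moving a fraction $n^{\alpha-1+o(1)}$ of the edges makes $O(n^2)$ weights sufficient.

## 3 Conclusions

The width factor of Gadhikar et al. can be improved to the optimal $p^{-1/2}$, and we have determined the depth that this costs outside a narrow window of densities. The lower bound places no restriction on the size or precision of the weights.

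The optimal width below triple depth remains open. For polynomially small $p$ and $D=3L-1$, our bounds place the exponent of $1/p$ between $3/5$ and $2/3$. Our results concern exact representation at fixed $L$, and the hard target has $\Theta(n)$ outputs. They do not address approximation, or whether a training method such as that of Evci et al. (2020) finds the rewiring in Theorem 2.5.

## References

Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. The minrank of random graphs over arbitrary fields. arXiv:1809.01873, 2018.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Burkholz, R. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.

Evci, U., Gale, T., Menick, J., Castro, P. S., and Elsen, E. Rigging the lottery: Making all tickets winners. *ICML*, 2020.

Gadhikar, A., Mukherjee, S., and Burkholz, R. Why random pruning is all we need to start sparse. *ICML*, 2023. arXiv:2210.02412.

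Giannou, A., Rajput, S., and Papailiopoulos, D. The expressive power of tuning only the normalization layers. *COLT*, 2023.

Golovnev, A., Regev, O., and Weinstein, O. The minrank of random graphs. *APPROX/RANDOM*, 2017.

Golubeva, A., Neyshabur, B., and Gur-Ari, G. Are wider nets better given the same number of parameters? *ICLR*, 2021.

Grillo, M. and Hofmann, T. On the expressivity of sparse maxout networks. arXiv:2510.14068, 2025.

Heintz, J. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

Horn, A. A characterization of unions of linearly independent sets. *J. London Math. Soc.* 30, 1955.

Liu, S., et al. The unreasonable effectiveness of random pruning: Return of the most naive baseline for sparse training. *ICLR*, 2022.

Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

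Morgan, A. and Sommese, A. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* 24, 1987.

Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., and Papailiopoulos, D. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

Rónyai, L., Babai, L., and Ganapathy, M. K. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.

Safran, I. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026a.

Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026b.

## A Appendix

### A.1 Proofs of the Constructions

A random bipartite graph with $a$ vertices on each side and density $\pi\ge10\log a/a$ has a perfect matching with probability $1-O(a^{-3})$. Indeed, by Hall's theorem the failure probability is at most $2\sum_{k\ge1}a^{2k}e^{-\pi ka/2}$.

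It follows that one source layer can whp turn $n$ nonnegative values into $g$ copies of each, provided $g\le1/p$ and $gn\le N$. We match the $n$ neurons holding the values into each of $g$ disjoint blocks and use unit weights. We call this a *copy layer*.

**Lemma A.1 (Two-layer step).** Consider three consecutive layers. The first contains $n$ disjoint groups of $g\le1/p$ neurons, the second has $N$ neurons, and the third contains $n'\ge n$ disjoint groups of $g'$ neurons. Suppose that the groups are independent of the two masks between these layers, and that
$$
pgN\ge4n',\qquad p^{g'}\ge n^{-1/2}.
$$
Whp the following holds for all $W\in\mathbb R^{n'\times n}$ and $b\in\mathbb R^{n'}$. If the neurons in group $j$ of the first layer output $a_j$, where $a$ ranges over a bounded set, then some parameters give every neuron in group $i$ of the third layer the preactivation $(Wa+b)_i$.

**Proof.** Let $S_j$ be the set of middle neurons with a neighbor in group $j$ of the first layer. Its size is binomial with mean $N(1-(1-p)^g)\ge pgN/2\ge2n'$. So whp $|S_j|\ge n'$ for all $j$.

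Let the graph $H$ join $i\in[n']$ to the middle neurons that are adjacent to all of group $i$ in the third layer. This is a random graph of density $p^{g'}\ge10\log n'/n'$, independent of the sets $S_j$. Whp it matches $[n']$ into every $S_j$. A generic matrix $B$ supported on $H$ then has rank $n'$ on each column set $S_j$. Hence $W=BV$ for some $V$ whose column $j$ is supported on $S_j$.

The first mask implements $V$. The second implements row $i$ of $B$ at every neuron of group $i$. Large biases keep the middle neurons in their linear range, and the next biases cancel this shift and add $b$. ∎

**Proof of Theorem 2.1.** For (a), let $g=\lfloor\min\{p^{-1/2},\log n/(2\lambda)\}\rfloor\ge1$. Then $p^g\ge n^{-1/2}$, $gn\le N$ and $pgN\ge4n$. Use one copy layer, followed by $L$ applications of Lemma A.1 with $n'=n$. Take $g'=g$, except that $g'=1$ in the last application.

For (b), let $g_i=\lfloor p^{-(k-i)/(k+1)}\rfloor$ for $0\le i\le k$. Then $g_in\le N$ and $pg_{i-1}N\ge4g_in$. Divide the target into $\lceil L/k\rceil$ blocks of at most $k$ layers. Begin each block with a copy layer that makes $g_0$ copies. For its $i$-th layer, apply Lemma A.1 with $g=g_{i-1}$, $g'=1$ and $n'=g_in$, repeating each target neuron $g_i$ times. For the last target layer take $n'=n$. ∎

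**Proof of Theorem 2.5.** Follow the proof of (a) with $g=\lfloor p^{-1/2}\rfloor$. In every application of Lemma A.1 except the last, draw $H$ independently with density $10\log n/n$. For each edge $(i,v)$ of $H$, add to the mask all edges from the middle neuron $v$ to group $i$. The rest of the proof is unchanged.

Whp we add $O(gN\log n)$ edges to a layer with $\Theta(pN^2)$ edges. This is a fraction $O(\log n/(pn))=o(1)$. All other edges of that layer are unused, so we can delete equally many. ∎

### A.2 Linear Algebra in Random Masks

We first count the ways in which a span can vary with few parameters. Applying a zero-pattern bound to determinants would cost a factor $\log n$ in the exponent and miss the threshold. The next lemma avoids determinants.

**Lemma A.2 (Number of closures).** Let $\psi_1,\dots,\psi_K:\mathbb R^s\to\mathbb R^a$ be polynomial maps of degree at most two, where $1\le s\le K$. Fix $I\subseteq[K]$. As $\theta$ ranges over the points at which $(\psi_i(\theta))_{i\in I}$ is linearly independent, the set
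$$
\mathrm{cl}_\theta(I)=\{\omega:\ \psi_\omega(\theta)\in\operatorname{span}(\psi_i(\theta):i\in I)\}
$$
takes at most $(10K/s)^{2s}$ values.

**Proof.** On an irreducible complex variety of dimension $s$ and degree $\Delta$, any $K$ polynomials of degree at most three have at most
$$
\Delta\sum_{j\le s}\binom Kj3^j \tag{2}
$$
zero patterns. This follows by induction on $K$. If the last polynomial vanishes identically, discard it. Otherwise, by Bézout's inequality, its zero set has components of dimension $s-1$ and total degree at most $3\Delta$. Apply the induction hypothesis to the variety and to these components, and add the bounds.

Let $k=|I|$, and choose one point $\theta$ for each value of the closure. Take a generic linear map $\pi:\mathbb R^a\to\mathbb R^{k+1}$. At each of the finitely many chosen points, $\pi$ preserves the closure of $I$, and the first $k$ coordinates of the vectors $\pi\psi_i(\theta)$, $i\in I$, form an invertible matrix. For $\xi\in\mathbb C^k$ put
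$$
f_\omega(\theta,\xi)=(\xi,1)^\top\pi\psi_\omega(\theta).
$$
Over the Zariski open set $O\subseteq\mathbb C^s$ where that matrix is invertible, the equations $f_i=0$, $i\in I$, define the graph of a regular map $\xi(\theta)$. The Zariski closure $\mathcal V$ of this graph is irreducible of dimension $s$. At each chosen point, $\mathrm{cl}_\theta(I)=\{\omega:f_\omega(\theta,\xi(\theta))=0\}$.

Intersecting $\mathcal V$ with $s$ generic hyperplanes gives $\deg\mathcal V$ points, all lying over $O$. They are isolated solutions of $k+s$ equations of degree at most two in $\theta$ and at most one in $\xi$. By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), such a system has at most $2^s\binom{k+s}s\le(4eK/s)^s$ isolated solutions. So (2) is at most $(4eK/s)^s(3eK/s)^s\le(10K/s)^{2s}$. ∎

Next consider matrices $P,C,A$ with at most $N$ rows and columns each and at most $s$ nonzero entries in total. Assume that $C$ has $N$ columns $\mathbf c_i$, that $A$ has $N$ rows $\mathbf a_j$, and that $P$ has as many rows as $C$. Let $F$ be spanned by some columns of $P$ and $C$, and let $G$ be spanned by some rows of $A$. Put
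$$
X=\{i:\mathbf c_i\notin F\},\qquad Y=\{j:\mathbf a_j\notin G\},\qquad
\psi_{ij}=(\mathbf c_i+F)\otimes(\mathbf a_j+G).
$$
We call these data an *$(s,\beta)$-system* if $(\psi_{ij})_{(i,j)\in X\times Y}$ can be partitioned into $\beta$ linearly independent families. The *nullity* of a family of vectors is its size minus its rank.

**Lemma A.3 (Random edges are nearly independent).** Let $N\le s\le N^2$ and
$$
\delta\ge\max\{30\beta p^2N^2,\ 6s\log(60N^2/s)\}.
$$
Let $\Omega\subseteq[N]^2$ be a random mask of density $p$, where $N\ge n$. Whp, in every $(s,\beta)$-system, the vectors $\psi_{ij}$ with $(i,j)\in\Omega\cap(X\times Y)$ have nullity less than $\delta$.

**Proof.** Pad all matrices with zeros to size $N\times N$. A *type* of a system records

- $s$ positions that contain all nonzero entries;
- the sets $X$ and $Y$;
- the indices of columns that form a basis of $F$, and of rows that form a basis of $G$;
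- a set of unit vectors that completes the basis of $F$ to one of $\mathbb R^N$.

There are at most $\binom{3N^2}s2^{6N}$ types.

Fix a type and let $\theta\in\mathbb R^s$ list the entries. The vector $\psi_{ij}$ is the class of $\mathbf c_i\otimes\mathbf a_j$ modulo $Q=F\otimes\mathbb R^N+\mathbb R^N\otimes G$. A basis of $Q$ consists of the products of the basis of $F$ with all unit vectors, together with the products of the completing unit vectors with the basis of $G$. This basis and all $\mathbf c_i\otimes\mathbf a_j$ form between $N^2$ and $2N^2$ vectors of degree at most two in $\theta$.

Whp $|\Omega|\le2pN^2$. Call $\Omega$ *bad* if it obeys this bound but violates the conclusion. For a bad $\Omega$, choose a violating system. Split $\Omega\cap(X\times Y)$ into a maximal independent family $I$ and a remainder $J$, so that $|J|\ge\delta$. Let $\Omega_0=\Omega\setminus J$.

The type and $\Omega_0$ determine $I=\Omega_0\cap(X\times Y)$. Apply Lemma A.2 to $I$ together with the basis of $Q$. It leaves at most $(20N^2/s)^{2s}$ possibilities for the set
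$$
\{\omega\in X\times Y:\ \psi_\omega\in\operatorname{span}\psi_I\}.
$$
This set contains $J$. It has at most $\beta|I|\le2\beta pN^2$ elements, since each independent family contributes at most $|I|$.

The probability of the outcome $\Omega$ is at most $(2p)^{|J|}$ times that of the outcome $\Omega_0$. Summing over $\Omega_0$ gives
$$
\Pr(\text{bad})\le\binom{3N^2}s2^{6N}\Big(\frac{20N^2}s\Big)^{2s}\sum_{j\ge\delta}\Big(\frac{4e\beta p^2N^2}j\Big)^j
\le\Big(\frac{60N^2}s\Big)^{3s}\,2e^{-\delta}\le2e^{-\delta/2}. \qquad ∎
$$

**Lemma A.4 (Low rank forces concentration).** Let $N\ge n$ and $\Lambda=40\log N/\lambda$. Whp a random $N\times N$ mask of density $p$ has the following property. The nonzero entries of every real matrix of rank $r$ supported on it can be covered by a total of at most $\Lambda r$ rows and columns.

**Proof.** An *$(a,k,w)$-matrix* is an $a\times a$ matrix of rank $k$ with $w$ nonzero entries, in which some row basis and some column basis together have at most $4kw/a$ nonzero entries. We use Lemmas 2.2, 2.4 and 2.5 of Alon et al. (2018), the first and last of which are due to Golovnev et al. (2017):

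- Every $a_0\times a_0$ matrix of rank $k_0$ has a principal $(a,k,w)$-submatrix with $k/a\le k_0/a_0$.
- The $(a,k,w)$-matrices have at most $\binom ak^2a^{20kw/a}$ different supports.
- If all diagonal entries are nonzero, then $w\ge a^2/(4k)$.

Suppose there is no cover of size at most $\Lambda r$. By Kőnig's theorem, more than $\Lambda r$ nonzero entries lie in distinct rows and columns. Order these rows and columns so that the entries form a diagonal. We obtain an $(a,k,w)$-matrix supported on the mask with $k/a<1/\Lambda$ and $w\ge a\Lambda/4$.

There are at most $N^{2a}$ choices for its ordered rows and columns, and at most $2^a$ for $k$. There are at most $4^aN^{20w/\Lambda}=4^ap^{-w/2}$ supports, each of which lies in the mask with probability $p^w$. The total probability is at most
$$
\sum_{a\ge1}(8N^2)^a\sum_{w\ge a\Lambda/4}p^{w/2}\le4\sum_{a\ge1}(8N^{-3})^a=o(1). \qquad ∎
$$

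### A.3 Proof of Proposition 2.3

Write $\operatorname{td}\mathbb K$ for the transcendence degree of a field $\mathbb K\subseteq\mathbb R$ over $\mathbb Q$. If $W$ has algebraically independent entries, and $P$, $Q$ and $PWQ$ have entries in $\mathbb K$, then
$$
\operatorname{td}\mathbb K\ge\operatorname{rank}P\cdot\operatorname{rank}Q. \tag{3}
$$
Indeed, the entries of $W$ satisfy that many independent affine equations over $\mathbb K$.

Put $\rho=pN/n$, so that $\rho N=\kappa n$. The hypothesis of Theorem 2.2(a) reads $\kappa\ge1$ and $\rho\kappa^2\lambda^2\log n\le c^5$. For large $n$ it implies
$$
N\le n/p\le n^{3/2},\qquad \lambda\kappa\rho=o(1),\qquad pNM=O(c^5n^2/\lambda^2). \tag{4}
$$

**Parameters.** Set
$$
\delta=\frac{\epsilon^2n^2}{32\lambda},\qquad s=\Big\lfloor\frac{\gamma n^2}{\lambda^2}\Big\rfloor,\qquad b=\Big\lfloor\frac\eta{\lambda\kappa\rho}\Big\rfloor,\qquad b'=\Big\lceil\frac{2N}{\epsilon n}\Big\rceil .
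$$
Then $30bb'p^2N^2\le90\eta n^2/(\epsilon\lambda)\le\delta$. Also $\log(60N^2/s)\le4\lambda+\log(120/\gamma)$. We can therefore fix $\gamma$ so small that $6s\log(60N^2/s)\le\delta$, and in particular $s\le\delta$. By (4), $N\le s\le N^2$ for large $n$, and $pNM\le s$ if $c$ is small.

Whp Lemma A.3 holds for $\Omega$ with $\beta=bb'$, Lemma A.4 holds for $\Omega'$, and every row of $\Omega$ has at most $2pN$ entries. Assume these events and suppose that (1) holds.

**Step 1: Splitting off subspaces.** Among the subspaces spanned by all columns of $P$ and some columns of $C$, choose $F$ to maximize $|\{i:\mathbf c_i\in F\}|-b\dim F$. Comparison with the column space of $P$ gives
$$
\dim F\le d+N/b\le3\lambda\kappa^2n/\eta. \tag{5}
$$
By maximality, every family of columns outside $F$ has size at most $b$ times its rank modulo $F$. By the Rado–Horn theorem (Horn, 1955), this condition implies that the columns outside $F$ split into $b$ families that are independent modulo $F$.

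Choose $G$ in the same way among the subspaces spanned by rows of $A$, with $b'$ in place of $b$. Then $\dim G\le N/b'\le m/2$, and the rows outside $G$ split into $b'$ families that are independent modulo $G$. Tensor products of independent families are independent. So we have an $(s,bb')$-system, with sets $X$ and $Y$ as above.

**Step 2: The entries of $B$ on $X\times Y$.** Let $\mathbb K$ be generated by the entries of $P,C,A,E,E'$. Then $\operatorname{td}\mathbb K\le s$, and $F$ and $G$ are defined over $\mathbb K$. Reduce (1) modulo $F$ on the left and modulo $G$ on the right. The columns of $PW$ lie in $F$, so
$$
\sum_{(i,j)\in\Omega\cap(X\times Y)}B_{ij}\,\psi_{ij}=-\overline{CE+E'} .
$$
This is a linear system over $\mathbb K$. By Lemma A.3 its kernel has dimension less than $\delta$. Adjoining all $B_{ij}$ with $(i,j)\in X\times Y$ thus raises the transcendence degree by less than $\delta$.

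**Step 3: The other rows of $B$.** The columns of $C$ outside $X$ lie in $F$. By Lemma A.4 and (5), their nonzero entries are covered by a set $R_1$ of rows and a set $X_1$ of columns with
$$
|R_1|+|X_1|\le\frac{80\log n}\lambda\cdot\frac{3\lambda\kappa^2n}\eta\le\frac M2 .
$$
Adjoin also the rows of $B$ indexed by $X_1$. They have at most $pNM\le s$ nonzero entries. The resulting field $\mathbb K'$ satisfies $\operatorname{td}\mathbb K'<2s+\delta\le3\delta$.

**Step 4: The contradiction.** Let $Q$ be a matrix over $\mathbb K$ whose left kernel is $G$, so that $\operatorname{rank}Q\ge m/2$. Let $P'$ consist of the rows of $P$ outside $R_1$. For such a row $v$, we have $C_{vi}=0$ unless $i\in X\cup X_1$. Moreover, $\mathbf a_jQ=0$ unless $j\in Y$. Hence (1) shows that $P'WQ$ has entries in $\mathbb K'$.

Let $k=\operatorname{rank}P'$, and choose $k$ columns that span the column space of $P'$. Each of the at least $M/2$ rows of $P'$ is nonzero in one of them. Condition 2 gives $M/2\le2k\mu M/n$, so $k\ge\epsilon n/(4\lambda)$. By (3),
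$$
\operatorname{td}\mathbb K'\ge\frac{\epsilon n}{4\lambda}\cdot\frac{\epsilon n}2=4\delta,
$$
a contradiction. ∎

### A.4 Proof of Theorem 2.2

**The target.** Let $d_L=\lfloor n/4^L\rfloor$ and $d_l=4^{L-l}d_L$. For large $n$ we have $d_L\ge10L\epsilon n$. For $l<L$, split $z_l\in\mathbb R^{d_l}$ as $(y_l,u_l)$ with $u_l\in\mathbb R^{d_{l+1}}$, and define
$$
z_{l+1}=u_l+W_l\,\phi(y_l).
$$
Each $W_l\in\mathbb R^{d_{l+1}\times3d_{l+1}}$ has algebraically independent entries. Gaussian matrices have this property almost surely.

For $\|z_0\|_\infty<1/2$, we feed the networks the input
$$
x=\phi(h^{(0)})\in[0,1]^n,\qquad h^{(0)}=(y_0,\ u_0+\tfrac12\mathbf 1,\ 0).
$$
Then $z_1$ is an affine function of $x$. Use the same affine formula on the whole cube, and put $f_T(x)=(z_L,0)$. This is a target of depth $L$: hidden layer $l$ computes $\phi(y_l)$ and passes on $u_l$ with a large bias.

**The source.** Suppose that a source represents $f_T$. Let $U_t$ be its weight matrices and $h^{(t)}$ its preactivations. We treat $h^{(0)}$ as layer $0$, and $h^{(D)}$ is the output. In both cases of the theorem, $n\le N\le n^{3/2}$. Whp all in- and out-degrees are at most $2pN$. In case (a), whp Proposition 2.3 also holds for all pairs of consecutive $N\times N$ masks. The rest of the proof is deterministic.

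Fixing $y_0,\dots,y_{l-1}$ makes $z_0$ an affine function of $z_l$. For $t\le D$, an *$(l,t)$-restriction* consists of such fixed values and a point $\zeta\in\mathbb R^{d_l}$ such that

- $\zeta\le0$ coordinatewise, and $\zeta$ has at most $5l\epsilon n$ nonzero coordinates;
- near $z_l=\zeta$, we have $\|z_0\|_\infty<1/2$, and $h^{(0)},\dots,h^{(t)}$ are affine in $z_l$.

A neuron is *tight* at a point if its preactivation vanishes there. It is *critical* if, in addition, its preactivation is locally affine with nonzero gradient. The point $z_0=0$ is a $(0,0)$-restriction with at most $n$ critical neurons in layer $0$.

**Lemma A.5 (One target layer).** Let $c$ be small and $n$ large. Suppose that $l<L$ and that there is an $(l,t)$-restriction with at most $M_t$ critical neurons in layer $t$.

(i) There is an $(l+1,t+2)$-restriction.

(ii) If $M_t=n$, there is an $(l+1,t+3)$-restriction.

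(iii) In case (a), if $M_t=M$, there is an $(l+1,t+3)$-restriction with at most $M$ critical neurons in layer $t+3$.

Each conclusion includes the assertion that the layer in question exists. The theorem follows. In case (a), since $n\le M$, we can apply (iii) $L$ times and obtain $D\ge3L$. In case (b), we apply (ii) once and (i) $L-1$ times and obtain $D\ge2L+1$.

**Proof of Lemma A.5.** Write $z_l=(y,u)$ and $d=d_{l+1}$. We use the piecewise linear coordinates $(y,z)$, where $z=z_{l+1}=u+W_l\phi(y)$. At the given point $y\le0$, so $z=u\le0$.

A *move* changes one of these coordinates. We always take it small enough that all local affineness obtained so far persists and no nonzero preactivation vanishes or changes sign. By piecewise linearity, a small move *releases*, that is, makes non-tight, exactly the tight neurons whose one-sided derivative in its direction is nonzero.

**Step 1: Making the kinks sparse.** Call $j$ *free* if $y_j=0$. As long as possible, make a move in a free coordinate, with either sign, that releases

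- more than $M_t/(\epsilon n)$ critical neurons of layer $t$, or
- more than $4N/(\epsilon n)$ neurons of layers $t,\dots,\min\{t+3,D\}$.

There are at most $2\epsilon n$ such moves. Call the final point $o$. The number $m$ of coordinates that are still free satisfies $m\ge3d-5L\epsilon n\ge2d$. Let $W$ consist of the corresponding columns of $W_l$.

Let $v$ be a neuron in one of these layers. Call $(v,j)$ a *responding pair* if $v$ is tight at $o$, $j$ is free, and one of the two moves in coordinate $j$ would release $v$. By the stopping rule there are at most $8N/\epsilon$ responding pairs. At most $2M_t/\epsilon$ of them have $v$ in layer $t$.

We now fix $y$ at its value in $o$. From here on, affineness and criticality refer to the variable $z$, and every move decreases a coordinate of $z$. We will make at most $5\epsilon n$ such moves. So $z$ stays nonpositive, with at most $5(l+1)\epsilon n$ nonzero coordinates.

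**Step 2: A matrix identity.** Let $t\le\tau\le\min\{t+3,D\}$. Suppose that at the current point, layers $t,\dots,\tau-1$ have no critical neurons. By induction on the layer, $h^{(t)},\dots,h^{(\tau)}$ are then locally affine in $z$. Let $P^{(\sigma)}$ be the Jacobian of $h^{(\sigma)}$. Let $S_\sigma$ be the diagonal $0/1$ matrix that marks the currently positive neurons of layer $\sigma$. Then
$$
P^{(\sigma+1)}=U_{\sigma+1}S_\sigma P^{(\sigma)}\qquad(t\le\sigma<\tau).
$$

For a free $j$, let $\nabla_j$ denote minus the sum of the two one-sided directional derivatives at $o$ in the coordinate $y_j$, with $z$ held fixed. Let $H^{(\sigma)}$ have the columns $\nabla_jh^{(\sigma)}$. In the coordinates $(y,u)$, the two directions are $(e_j,-W_le_j)$ and $(-e_j,0)$. Since $h^{(t)}$ is affine in $(y,u)$,
$$
H^{(t)}=P^{(t)}W.
$$

The matrix with columns $\nabla_j\phi(h^{(\sigma)})$ has the form $S_\sigma H^{(\sigma)}-E^{(\sigma)}$, where $E^{(\sigma)}$ is supported on responding pairs. To see this, note that a neuron which is not tight at $o$ has the same sign there as at the current point. For a tight neuron that does not respond to $j$, both derivatives vanish. Consequently,
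$$
H^{(\sigma+1)}=U_{\sigma+1}\big(S_\sigma H^{(\sigma)}-E^{(\sigma)}\big).
$$

Subtracting the two recursions gives
$$
P^{(\tau)}W=H^{(\tau)}+
\begin{cases}
0 & \tau=t,\\
U_{t+1}E^{(t)} & \tau=t+1,\\
U_{t+2}A & \tau=t+2,\\
U_{t+3}\big(S_{t+2}U_{t+2}A+E^{(t+2)}\big) & \tau=t+3,
\end{cases} \tag{6}
$$
where $A=S_{t+1}U_{t+1}E^{(t)}+E^{(t+1)}$. By the out-degree bound, $A$ has $O(pNM_t+N)$ nonzero entries.

A neuron that is critical now was tight at $o$. Its row of $H^{(\tau)}$ is therefore supported on responding pairs. So the critical rows of $H^{(\tau)}$ have $O(N)$ nonzero entries in total.

**Step 3: Clearing layers.** We treat $\tau=t$ and $\tau=t+1$ in turn, and then $\tau=t+2$ in parts (ii) and (iii).

Suppose that $k\le d$ critical neurons of layer $\tau$ have independent gradients. Let $\mathbb K$ be generated by their gradients, their rows of $H^{(\tau)}$, their incoming weights if $\tau>t$, and the entries of $E^{(t)}$ or $A$ that occur in (6). By (3),
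$$
2kd\le km\le\operatorname{td}\mathbb K\le kd+O(pNn+N+pNM_t),
$$
where the last term is present only for $\tau=t+2$. In case (b), $pNn\le cn^2$. In case (a), $pNn\le pNM=O(c^5n^2)$ by (4). Since $d\ge\epsilon n$ and $N=o(n^2)$, a small $c$ ensures $k\le\epsilon n$.

This implies $\tau<D$. Indeed, $z_L$ equals the last $d_L$ coordinates of $z$ plus a function of the other coordinates, and this function vanishes when $z\le0$. If $\tau=D$, then at least $d_L-5L\epsilon n>\epsilon n$ outputs would be critical with independent gradients.

While layer $\tau$ has a critical neuron, decrease a coordinate of $z$ on which its gradient is nonzero. Each such move lowers the rank of the critical gradients. After at most $\epsilon n$ moves, layer $\tau$ has no critical neuron, and layer $\tau+1$ is locally affine. This proves (i) and (ii), and all of (iii) except the bound on critical neurons.

**Step 4: Thinning layer $t+3$.** If $t+3=D$, this layer has only $n\le M$ neurons. Otherwise, repeat the following while it has more than $M$ critical neurons. If some coordinate lies in the support of at least a fraction $\mu/n$ of their gradients, decrease that coordinate. If there is no such coordinate, stop. Since $N/M\le1/p$, the number of moves is at most $n\lambda/\mu+1=\epsilon n+1$. Together with Step 3, this respects the budget of $5\epsilon n$ moves.

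Suppose that we stop with more than $M$ critical neurons. Choose $M$ of them uniformly at random, and let $P$ be the matrix of their gradients. The number of nonzero entries in a column is hypergeometric with mean at most $\mu M/n$. It exceeds $2\mu M/n$ with probability at most $e^{-\mu M/(3n)}\le n^{-2}$. So some choice satisfies condition 2 of Proposition 2.3.

The corresponding rows of (6) form an identity (1). Here $B=S_{t+2}U_{t+2}$ and $E=E^{(t+2)}$, while $C$ and $E'$ consist of the chosen rows of $U_{t+3}$ and $H^{(t+3)}$. Conditions 1 and 3 hold by construction. The number of nonzero entries in $P,C,A,E,E'$ is
$$
O(\mu M+pNM+N)=O(pNM)=O(c^5n^2/\lambda^2).
$$
For small $c$ this is at most $\gamma n^2/\lambda^2$, which contradicts Proposition 2.3. Hence at most $M$ critical neurons remain. This proves (iii) and completes the proof of Theorem 2.2. ∎
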